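\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large Sharp rates in the zero--two law and for the two-sided tail of
stationary ergodic Markov chains}

\bigskip

Abstract
\end{center}

Let $Q$ be the kernel of a stationary ergodic Markov chain $(\xi_n)$ on a Polish
space. We prove that either the measures $Q^n(x,\cdot)$, $n\geq1$, are mutually
singular for almost every $x$, or there is a period $p\geq1$ such that
$\|Q^n(x,\cdot)-Q^{n+p}(x,\cdot)\|_{\TV}=O(n^{-1/2})$ for almost every $x$. In the
second case, if $p=1$ and the partial sums of the centered variables
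$X_k=f(\xi_k)$ have variance $O(n)$, then the conditional expectation of $X_0$
given the chain outside $(-n,n)$ is $O(n^{-1/4})$ in probability. No mixing or
irreducibility is assumed, and both exponents are attained by a reversible chain
with a spectral gap. In the first case two states may determine the whole path
between them, again for a reversible chain with a spectral gap. We also show that
a trivial two-sided tail and a variance of order $n$ do not imply the central
limit theorem.

\smallskip

\noindent\textit{Keywords:} Markov chains, zero--two law, tail sigma field,
bridges, bilateral determinism, additive functionals.

\smallskip

\noindent\textit{Mathematical Subject Classification} (2020): 60J05, 60F20,
60G10, 60F05.

\section{Introduction}

\qquad Conditioning a Markov chain on both its past and its future is a natural
way to study additive functionals without mixing rates. With this method,
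Peligrad (2020) proved a central limit theorem (CLT) with a random centering for
totally ergodic chains whose partial sums satisfy $\sup_nE(S_n^2)/n<\infty$.
Peligrad (2022) proposed to remove the centering when the two-sided tail sigma
field is trivial, in order to obtain a companion to the theorems of Kipnis and
Varadhan (1986) for reversible chains and of Chen (1999) for Harris chains. This
raises a quantitative question. If we know only that the chain is ergodic and
that the variance of partial sums is of order $n$, how much can the past and the
future together say about the present?

At the qualitative level an answer comes from the zero--two law of Ornstein and
Sucheston (1970) and Derriennic (1976). Berbee (1986) studied the corresponding
notion of period for stationary sequences and related it to the two-sided tail.
For an ergodic chain, either the measures $Q^n(x,\cdot)$ are mutually singular
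for almost every $x$, or there is $p\geq1$ such that
$\|Q^n(x,\cdot)-Q^{n+p}(x,\cdot)\|_{\TV}\rightarrow0$ almost everywhere, and then
the two-sided tail is finite. The second class is much larger than the class of
Harris chains. Rates are known under additional hypotheses. For instance, Foguel
and Weiss (1973) give the rate $n^{-1/2}$ when $Q\geq\delta I$ for some
$\delta>0$.

We show that no additional hypothesis is needed. Whenever the limit in the
zero--two law is zero, the rate is $n^{-1/2}$ from almost every starting point.
For the same chains we bound the two-sided conditional expectation at distance
$n$ by the variance of partial sums of at most $\sqrt n$ terms. When $p=1$ and
$\sup_nE(S_n^2)/n<\infty$, this gives the rate $n^{-1/4}$ in probability. It also
shows that the conditional expectation of $S_m/\sqrt m$ is negligible when the
conditioning is at a distance much larger than $m^2$. All these exponents are
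sharp, even for reversible chains with a spectral gap, for which one-sided
conditional expectations decay exponentially.

In the singular case there may be no decay at all. We prove that every
stationary Markov chain has an extension in which any two states determine the
path between them. The extension keeps reversibility and a spectral gap.
Bilaterally deterministic sequences are classical, see Ornstein and Weiss (1975),
and Bradley (1986) constructed a $\rho$-mixing one. Bradley (2015) constructed a
reversible $\rho$-mixing chain in which $\xi_0$ and $(\xi_{-n},\xi_n)$ have
maximal correlation one, but that chain has a trivial two-sided tail.

It should be said that these results do not give a CLT, and that they do not
decide which singular chains have a trivial tail. In fact, they show that a
trivial two-sided tail is too weak for the CLT, so that Theorems 1 and 2 in the
arXiv version of Peligrad (2022) do not hold as stated. The theorem with random
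centering in Peligrad (2020) is not affected.

\section{Results}

\qquad Let $(\xi_n)_{n\in\mathbb Z}$ be a stationary Markov chain on a Polish
space $S$, with kernel $Q$ and marginal distribution $\pi$. We denote by $\theta$
the shift, by $P_x$ the law of the chain started at $x$, and by $\mu_n$ the law
of $(\xi_0,\xi_n)$. Put
\[
\G_n=\sigma(\xi_k,\ |k|\geq n),\qquad \mathcal T_d=\cap_{n\geq1}\G_n .
\]
The symbol $\|\cdot\|$ stands for the norm in $\mathbb L^2$, and $\Rightarrow$
for convergence in distribution. The total variation norm is normalized so that
mutually singular probability measures are at distance $2$. Note that
\begin{equation}
\|\mu_a-\mu_b\|_{\TV}=\int\|Q^a(x,\cdot)-Q^b(x,\cdot)\|_{\TV}\,\pi(dx).
\label{pairs}
\end{equation}

We call the chain \emph{singular} if $\mu_1,\mu_2,\dots$ are mutually singular,
and \emph{nonsingular} otherwise. The \emph{period} $p$ of a nonsingular chain is
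the greatest common divisor of the differences $b-a$, where $1\leq a<b$ and
$\mu_a,\mu_b$ are not mutually singular.

Our main results are the next two theorems.

\begin{theorem}
\label{ThOne}Assume that $(\xi_n)$ is ergodic and nonsingular, with period $p$.
Then, for $\pi$-almost every $x$,
\[
\sup_{n\geq1}\sqrt n\,\|Q^n(x,\cdot)-Q^{n+p}(x,\cdot)\|_{\TV}<\infty .
\]
\end{theorem}

\begin{theorem}
\label{ThTwo}Assume that $(\xi_n)$ is ergodic and nonsingular, with period $p$.
For every $\varepsilon>0$ there are a set $D$ with $\pi(D)>1-\varepsilon$ and a
constant $C$ such that, for every $n\geq1$ and every square integrable function
$Y$ of $\xi_0,\dots,\xi_{\lfloor n/4\rfloor}$,
\begin{equation}
E\big(|E(Y|\G_n)|\,;\ \xi_{-n}\in D,\ \xi_n\in D\big)\leq\frac{C}{n^{1/4}}
\max_{1\leq j\leq\sqrt n}\frac1{\sqrt j}
\Big\|\sum_{i=0}^{j-1}Y\circ\theta^{ip}\Big\|. \label{main}
\end{equation}
\end{theorem}

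The bound in Theorem \ref{ThOne} cannot be integrated. For the residual lifetime
chain of an aperiodic renewal process, the motion is deterministic away from the
origin, so $\|\mu_n-\mu_{n+1}\|_{\TV}\geq2P(\xi_0>n+1)$, and this may tend to
zero arbitrarily slowly.

Theorem \ref{ThTwo} contains the known qualitative statement. Indeed, taking
$Y=F\circ\theta^p-F$, with $F$ a bounded function of finitely many coordinates,
we get $E(Y|\mathcal T_d)=0$. Hence every tail event is $\theta^p$-invariant, and
$\mathcal T_d$ is trivial when $p=1$.

For $f$ centered and square integrable with respect to $\pi$, let
\[
X_i=f(\xi_i),\qquad S_n=\sum\nolimits_{i=1}^nX_i ,
\]
and consider the condition
\begin{equation}
\sup_n\frac{E(S_n^2)}{n}<\infty . \label{var}
\end{equation}
For two sigma fields, $\alp(\mathcal A,\mathcal B)$ is the supremum of
$|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The chain is
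strongly mixing if $\alpha_n=\alpha(\sigma(\xi_0),\sigma(\xi_n))\rightarrow0$.

\begin{corollary}
\label{Cor}Assume that $(\xi_n)$ is ergodic and nonsingular, and let $m=m_n$ be
positive integers with $m=o(\sqrt n)$.\newline
(i) If $p=1$ and (\ref{var}) holds, then $n^{1/4}E(X_0|\G_n)$ is bounded in
probability, and $E|E(S_m|\G_n)|/\sqrt m\rightarrow0$.\newline
(ii) If the chain is strongly mixing, at any rate, then
$\alpha(\sigma(\xi_0,\dots,\xi_m),\G_n)\rightarrow0$.
\end{corollary}

Next we turn to the singular case.

\begin{theorem}
\label{ThExt}Let $(\eta_n)$ be a stationary Markov chain on $S$ and let
$\varepsilon>0$. There is a stationary Markov chain $\xi_n=(\eta_n,\zeta_n)$ on
$S\times\{1,2,3\}^{\mathbb N}$ with the following properties.\newline
(i) On the square integrable functions of the first coordinate its Markov
operator is that of $(\eta_n)$. It maps their orthogonal complement into itself,
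with norm at most $\varepsilon$.\newline
(ii) It is reversible if $(\eta_n)$ is reversible.\newline
(iii) There is one measurable map which, for every $n\geq0$, sends
$(\xi_0,\xi_n)$ to $(n,\xi_0,\xi_1,\dots,\xi_n)$ almost surely.
\end{theorem}

By (iii) this chain is singular and bilaterally deterministic, that is,
$\mathcal T_d$ contains every event up to null sets. Starting from an i.i.d.
sequence we obtain a reversible, bilaterally deterministic chain whose operator
has norm at most $\varepsilon$ on centered functions. Its lazy version shows
that the preceding results are sharp. Denote $\kappa=E|N(0,1)|$.

\begin{proposition}
\label{PrSharp}There are a stationary reversible chain with $p=1$, whose operator
has norm at most $3/4$ on centered functions, and a function $f$ satisfying
(\ref{var}), such that\newline
(i) $\sqrt n\,\|Q^n(x,\cdot)-Q^{n+1}(x,\cdot)\|_{\TV}\rightarrow\kappa$ for
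$\pi$-almost every $x$;\newline
(ii) $n^{1/4}E(X_0|\G_n)\Rightarrow N(0,\kappa)$;\newline
(iii) for $m=\lfloor\sqrt n\rfloor$, both $E|E(S_m|\G_n)|/\sqrt m$ and
$\alpha(\sigma(\xi_0,\dots,\xi_m),\G_n)$ are bounded away from zero.
\end{proposition}

\subsection{Two classes of nonsingular Markov chains}

\qquad The following chains need not be Harris recurrent or strongly mixing.
Theorems \ref{ThOne} and \ref{ThTwo} apply to them as soon as they are ergodic.

\bigskip

\textbf{Chains that may stand still}

Suppose that $P(\xi_1=\xi_0)>0$. Since $Q^2(x,\cdot)\geq Q(x,\{x\})Q(x,\cdot)$,
the chain is nonsingular and $p=1$. This covers every Metropolis--Hastings chain
that rejects with positive probability, in finite or infinite dimension. No
uniform lower bound on the rejection probability is required.

\bigskip

\textbf{Reversible chains with atoms}

Suppose that the chain is reversible and that $Q(x,\cdot)$ has an atom for $x$ in
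a set of positive measure. Given $\xi_1$, the states $\xi_0$ and $\xi_2$ are
independent with law $Q(\xi_1,\cdot)$, so $P(\xi_2=\xi_0)>0$. As before, the
chain is nonsingular, and $p$ is $1$ or $2$. Examples are the environment seen
from a random walk among random conductances, in its stationary regime, and
symmetric random walks on the orbits of a probability preserving action of a
countable group.

\subsection{Interlaced mixing and the CLT}

\qquad Two classes with trivial $\mathcal T_d$ are discussed in Peligrad (2022).
The chain is absolutely regular if
$\beta_n=\frac12\|\mu_n-\pi\otimes\pi\|_{\TV}\rightarrow0$. It is
$\rho^*$-mixing if $\rho_n^*\rightarrow0$, where $\rho^*_n$ is the supremum of
the maximal correlations between $\sigma(\xi_i,i\in I)$ and
$\sigma(\xi_j,j\in J)$ over finite sets $I,J$ at distance at least $n$. In
general neither condition implies the other (see Bradley (2007, 2015)). For
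nonsingular chains one implication holds.

\begin{proposition}
\label{PrRho}If $(\xi_n)$ is nonsingular and $\rho^*$-mixing, then
$\beta_n\rightarrow0$ exponentially fast.
\end{proposition}

Finally, a trivial two-sided tail puts no restriction on the limit laws beyond
those that hold for all ergodic sequences.

\begin{proposition}
\label{PrCLT}Let $(Y_k)_{k\in\mathbb Z}$ be a centered, stationary and ergodic
sequence with $\sup_nE(Y_1+\dots+Y_n)^2/n<\infty$. There are a stationary Markov
chain with trivial $\mathcal T_d$ and a function $f$ satisfying (\ref{var}), such
that
\[
\|S_n-(Y_1+\dots+Y_{\lfloor n/2\rfloor})\|=O(n^{1/4}).
\]
In particular, one can have $\mathcal T_d$ trivial, $|f|\leq1$, $E(S_n^2)=n/2$
and $E(S_n^4)\leq3n^2$, while $S_n/\sqrt n$ does not converge to $N(0,c^2)$ for
any $c\geq0$.
\end{proposition}

The step that fails in Peligrad (2022) is in the proof of Lemma 4 of that paper,
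where the copies of the path given by the Skorohod representation are taken to be
almost surely equal. Corollary \ref{Cor}(i) is a substitute for that lemma when
$p=1$, with the conditioning moved farther away.

\section{Proofs}

\qquad The proofs of Theorems \ref{ThOne} and \ref{ThTwo} rest on two lemmas.
The first is the qualitative zero--two law (see Derriennic (1976) and Berbee
(1986)). We include a short proof of the form we need.

\begin{lemma}
\label{LemZero}If $(\xi_n)$ is ergodic and nonsingular, with period $p$, then
$\|\mu_n-\mu_{n+p}\|_{\TV}\rightarrow0$.
\end{lemma}

For finite measures $\lambda,\lambda'$ with densities $u,u'$ with respect to a
common measure, let $h^2(\lambda,\lambda')=\int(\sqrt u-\sqrt{u'})^2$. The
Hellinger distance $h$ is a metric. It does not increase when the two measures
are restricted to the same set or transformed by the same Markov kernel. By the
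Cauchy--Schwarz inequality,
\begin{equation}
\Big|\int F\,d\lambda-\int F\,d\lambda'\Big|\leq h(\lambda,\lambda')
\big(\|F\|_{\mathbb L^2(\lambda)}+\|F\|_{\mathbb L^2(\lambda')}\big).
\label{hel}
\end{equation}
Define
\[
A_a=\{x:\ \|Q^a(x,\cdot)-Q^{a+p}(x,\cdot)\|_{\TV}\leq1\}.
\]
These sets increase with $a$, and $\pi(A_a)\rightarrow1$ by (\ref{pairs}) and
Lemma \ref{LemZero}.

In the second lemma we cut the path into pieces, some of which can be shortened
by $p$ steps without changing their endpoints. Extracting fair coins in this way
is an old device, see for instance Ornstein and Sucheston (1970) and Mineka
(1973). The point here is estimate (\ref{count}) on the number of coins, which
needs no mixing. We attach to each time $t$ a uniform variable $U_t$. These
variables are independent of each other and of the chain.

\begin{lemma}
\label{LemCoins}Assume that $(\xi_n)$ is ergodic and nonsingular, and fix
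$A=A_a$ with $\pi(A)>0$. There are a function $\Psi\geq0$ with
$\int_A\Psi\,d\pi<\infty$ and, for each $n\geq1$, a function $V_n$ of
$(\xi_t,U_t)_{0\leq t\leq n}$ with values in $\{1,\dots,n\}$, such that for all
$x\in A$ and all integers $v\geq1$ and $t\geq n$,
\begin{equation}
h^2\big(P_x(V_n=v,\xi_t\in\cdot),\,P_x(V_n=v,\xi_{t+p}\in\cdot)\big)
\leq\frac2v\,P_x(V_n=v) \label{shift}
\end{equation}
and
\begin{equation}
P_x(V_n\leq v)\leq\Psi(x)\,(v/n)^{3/4}. \label{count}
\end{equation}
\end{lemma}

Below, $C$ denotes a constant that may change from line to line. It may depend on
the chain and on $a$, but not on $n$, $v$, $x$ or $Y$.

\bigskip

\textbf{Proof of Lemma \ref{LemZero}}

\bigskip

Fix $k\geq1$. The sequence $\|\mu_n-\mu_{n+k}\|_{\TV}$ is nonincreasing. Call its
limit $\Delta_k$. Let $P$ be the law of the chain on $S^{\mathbb Z}$, and let
$P'$ be its image under the map that deletes the coordinates $1,\dots,k$ and
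moves the later ones $k$ places to the left. By the Markov property, the distance
between $P$ and $P'$ on $\G_n$ is $\|\mu_{2n}-\mu_{2n+k}\|_{\TV}$. By the reverse
martingale theorem for $(P+P')/2$, their distance on the uncompleted sigma field
$\mathcal T_d$ is $\Delta_k$.

The deletion map commutes with $\theta$ up to a change of one coordinate, and
tail events are not affected by such a change. Therefore the restriction of $P'$
to $\mathcal T_d$ is $\theta$-invariant and ergodic, like that of $P$. Two
ergodic invariant probability measures are equal or mutually singular, so
$\Delta_k\in\{0,2\}$. Thus $\Delta_k=0$ whenever $\mu_a$ and $\mu_{a+k}$ are not
mutually singular for some $a$. By the triangle inequality, $\{k:\Delta_k=0\}$ is
closed under sums and positive differences, so it contains $p$. $\square$

\bigskip

\textbf{Proof of Lemma \ref{LemCoins}}

\bigskip

Put $L=a+p$. For $x\in A$ the measure $Q^a(x,\cdot)\wedge Q^L(x,\cdot)$ has mass
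at least $1/2$. Let $R(x,\cdot)$ be its multiple of mass $1/6$. On $A$ we have
$R\leq Q^a/3$ and $R\leq Q^L/3$, and consequently
\[
R':=(Q^a-R)Q^p\geq\tfrac23Q^L\geq R .
\]
As $S$ is Polish, the densities below can be chosen jointly measurable.

We cut the path, from time $0$ on, into consecutive pieces. A piece that starts
at a state $x\notin A$ consists of one step. A piece that starts at $x\in A$ is
called a \emph{trial} and is formed as follows. The chain makes $a$ steps and
reaches a state $y$. With probability $\frac{dR(x,\cdot)}{dQ^a(x,\cdot)}(y)$ the
trial ends there and is called \emph{short}. Otherwise the chain makes $p$ more
steps, and the trial ends at a state $z$. It is then called \emph{long} with
probability $\frac{dR(x,\cdot)}{dR'(x,\cdot)}(z)$, and \emph{failed} otherwise. A
decision taken at time $t$ uses $U_t$.

A short or long trial is a \emph{success}. Given the past, a trial from $x$ is
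short with endpoint in $dy$ with probability $R(x,dy)$, and it is long with
endpoint in $dy$ with the same probability. In particular, trials succeed
independently with probability $1/3$.

Let $J=\lfloor n/L\rfloor$. The first $J$ pieces end at a stopping time
$T\leq n$. Let $V_n$ be one plus the number of successes among them, and let $B$
be the number of short trials among them. Let $\mathcal H$ be the sigma field
generated by the endpoints of these pieces, by the indicators of which of them
are successes, and by the sequence $\xi'_i=\xi_{T+i}$, $i\geq0$. The joint law of
the endpoints and types is a product of kernels, in which a short trial and a
long trial contribute the same factor $R$. Given all these, $\xi'$ has law
$P_{\xi_T}$. It follows that, given $\mathcal H$, the variable $B$ is binomial
with parameters $V_n-1$ and $1/2$.

We have $T=T^*-pB$, where $T^*\leq n$ is the duration obtained by counting $L$
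steps for each trial. It is $\mathcal H$-measurable. For $t\geq n$,
\[
\xi_t=\xi'_{t-T^*+pB},\qquad \xi_{t+p}=\xi'_{t-T^*+p(B+1)} .
\]
So, given $\mathcal H$, the states $\xi_t$ and $\xi_{t+p}$ are the same function
of $B$ and of $B+1$. Write $b_r(k)=\binom rk2^{-r}$. On $\{V_n=v\}$ the squared
Hellinger distance between the conditional laws of $B$ and $B+1$ is at most
\[
\sum_{k=0}^v\frac{(b_{v-1}(k)-b_{v-1}(k-1))^2}{b_{v-1}(k)+b_{v-1}(k-1)}
=2\sum_{k=0}^vb_v(k)\frac{(v-2k)^2}{v^2}=\frac2v .
\]
This proves (\ref{shift}).

We now prove (\ref{count}). For a start in $A$, let $0=\tau_0<\tau_1<\dots$ be
the times of the visits to $A$. The induced kernel $Q_A$ preserves the
restriction of $\pi$ to $A$, and $\varphi(x)=E_x\tau_1$ satisfies
$\int_A\varphi\,d\pi=1$ by Kac's formula. Put
\[
\psi(x)=\sup_{j\geq1}\frac{E_x\tau_j}{j}
=\sup_{j\geq1}\frac1j\sum_{i=0}^{j-1}Q_A^i\varphi(x).
\]
Hopf's maximal inequality (see Krengel (1985)) gives
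$\pi(x\in A:\psi(x)>s)\leq1/s$, whence $\int_A\psi^{3/4}d\pi<\infty$.

Assume $n\geq L$ and $\psi(x)<\infty$. Let $N_v\geq v$ be the number of trials
needed to obtain $v$ successes. It is a sum of $v$ geometric variables, so
$E_xN_v^4\leq Cv^4$. Regard the pieces as half-open time intervals. Every visit
to $A$ lies in a trial, and a trial contains at most $L$ visits. Hence the $u$th
trial starts no later than $\tau_{Lu}$. A piece that starts before time $J$ is
one of the first $J$ pieces. Therefore $V_n\leq v$ implies $\tau_{LN_v}\geq J$.
By the inequalities of H\"older and Markov,
\begin{align*}
P_x(V_n\leq v)&\leq\sum_{i\geq0}P_x\big(\tau_{2^{i+1}Lv}\geq J,\ N_v\geq2^iv\big)\\
&\leq\sum_{i\geq0}\Big(\frac{2^{i+1}Lv\,\psi(x)}{J}\Big)^{3/4}
\big(C2^{-4i}\big)^{1/4}\leq C\psi(x)^{3/4}(v/n)^{3/4}.
\end{align*}
Since $\psi\geq1$, the same bound holds for $n<L$ after enlarging $C$. We take
$\Psi=C\psi^{3/4}$. $\square$

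\bigskip

\textbf{Proof of Theorem \ref{ThOne}}

\bigskip

Let $x\in A=A_a$. We apply (\ref{hel}) and (\ref{shift}) with $t=n$ and sum over
the values of $V_n$. This gives
\[
\|Q^n(x,\cdot)-Q^{n+p}(x,\cdot)\|_{\TV}\leq2\sqrt2\,E_x(V_n^{-1/2}).
\]
By (\ref{count}), with $v$ running over the powers of two in $[1,n]$,
\[
E_x(V_n^{-1/2})\leq\sum_vv^{-1/2}P_x(V_n\leq2v)
\leq C\Psi(x)\,n^{-3/4}\sum_vv^{1/4}\leq\frac{C\Psi(x)}{\sqrt n}.
\]
The function $\Psi$ is finite almost everywhere on $A_a$, and the sets $A_a$
cover $S$ up to a null set. $\square$

\bigskip

\textbf{Proof of Theorem \ref{ThTwo}}

\bigskip

The reversed chain $(\xi_{-k})$ is ergodic and has the same period, because its
two-point laws are the transposes of the $\mu_n$. Let $A=A_a$, and let $A'$ be
the corresponding set for the reversed chain. We choose $a$ so large that
$D=A\cap A'$ has $\pi(D)>\max(1-\varepsilon,0)$. Denote
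\[
\Sigma_j=\sum_{i=0}^{j-1}Y\circ\theta^{ip},\qquad
K=\max_{1\leq j\leq\sqrt n}\frac{\|\Sigma_j\|}{\sqrt j},
\]
and put $r=\lfloor n/2\rfloor$ and
$w=\lfloor n/4\rfloor+p\lfloor\sqrt n\rfloor$. The left side of (\ref{main}) is
at most $\|Y\|\leq K$. So we may assume that $n$ is large enough to have
$n-w-p\geq r\geq1$.

Let $V$ be the variable $V_r$ of Lemma \ref{LemCoins} computed from
$\xi_{-n},\dots,\xi_{-n+r}$. Let $V'$ be the analogous variable for the reversed
chain, computed from $\xi_n,\dots,\xi_{n-r}$ with a separate family of uniform
variables. For each power of two $v\in[1,n]$, set
\[
\Omega_v=\{\xi_{-n}\in D,\ \xi_n\in D,\ v\leq\min(V,V')<2v\}.
\]
These events partition $\{\xi_{-n}\in D,\ \xi_n\in D\}$. From (\ref{count}) we
get
\begin{equation}
P(\Omega_v)\leq C(v/n)^{3/4}, \label{omega}
\end{equation}
and also
\begin{equation}
\int_AE_x(V_r^{-1};V_r\geq v)\,\pi(dx)
\leq C\sum_{i\geq0}\frac{(2^{i+1}v/n)^{3/4}}{2^iv}\leq\frac Cv\,(v/n)^{3/4}.
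\label{inverse}
\end{equation}
The same bound holds for the reversed chain.

By the Markov property, $E(Y|\G_n)$ is a function of $(\xi_{-n},\xi_n)$. Let $G$
be its sign. We shall prove that
\begin{equation}
|E(YG;\Omega_v)|\leq CK\,(v/n)^{3/8}v^{-1/4}. \label{dyadic}
\end{equation}
Summing over $v$ then gives $CKn^{-3/8}\sum_vv^{1/8}\leq CKn^{-1/4}$, which is
(\ref{main}).

Fix $v$. Put $\ell=\lfloor\sqrt v\rfloor$ and
$Z=\ell^{-1}\sum_{j=0}^{\ell-1}\Sigma_j$, where $\Sigma_0=0$. Then $Z$ is a
function of $\xi_0,\dots,\xi_w$, and
\begin{equation}
Y=\frac{\Sigma_\ell}{\ell}+Z-Z\circ\theta^p,\qquad
\Big\|\frac{\Sigma_\ell}{\ell}\Big\|\leq\frac K{\sqrt\ell},\qquad
\|Z\|\leq K\sqrt\ell. \label{cob}
\end{equation}
By (\ref{omega}) and the Cauchy--Schwarz inequality, the contribution of
$\Sigma_\ell/\ell$ satisfies the bound in (\ref{dyadic}).

To treat $Z-Z\circ\theta^p$, we move the middle of the path while keeping its two
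ends. For $s,t\geq r$, consider a stationary path indexed by $0,\dots,s+w+t$.
Compute $V$ from its first $r$ steps and $V'$ from its last $r$ steps, read
backwards. Let $\lambda_{s,t}$ be the law of
\[
\big(\xi_0,\ V,\ (\xi_s,\dots,\xi_{s+w}),\ V',\ \xi_{s+w+t}\big),
\]
restricted to the set where the first and last states are in $D$ and
$v\leq\min(V,V')<2v$. Regard $Z$ as a function of the middle block, and $G$ as a
function of the first and last states. By stationarity,
\[
E(ZG;\Omega_v)=\int ZG\,d\lambda_{n,n-w},\qquad
E((Z\circ\theta^p)G;\Omega_v)=\int ZG\,d\lambda_{n+p,n-w-p}.
\]

Let $\nu_s$ be the law of $(\xi_0,V,\xi_s)$ restricted to
$\{\xi_0\in A,\ V\geq v\}$. Because $s,t\geq r$, the Markov property shows that
$\lambda_{s,t}$ is obtained from $\nu_s$ by a Markov kernel followed by a
restriction, neither of which depends on $s$. So, by (\ref{shift}) and
(\ref{inverse}),
\[
h^2(\lambda_{s,t},\lambda_{s+p,t})\leq h^2(\nu_s,\nu_{s+p})
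\leq\frac Cv\,(v/n)^{3/4}.
\]
Applied to the reversed chain, this argument gives the same bound for
$h^2(\lambda_{s,t},\lambda_{s,t+p})$. Passing through $\lambda_{n+p,n-w}$, we
obtain
\[
h(\lambda_{n,n-w},\lambda_{n+p,n-w-p})\leq C(v/n)^{3/8}v^{-1/2}.
\]
Under either measure, the $\mathbb L^2$ norm of $ZG$ is at most
$\|Z\|\leq Kv^{1/4}$. Therefore, by (\ref{hel}),
\[
|E((Z-Z\circ\theta^p)G;\Omega_v)|\leq CK\,(v/n)^{3/8}v^{-1/4}.
\]
Together with (\ref{cob}), this proves (\ref{dyadic}). $\square$

\bigskip

\textbf{Proof of Corollary \ref{Cor}}

\bigskip

(i) Suppose $\|S_j\|\leq M\sqrt j$ for all $j$. For $Y=X_0$ the maximum in
(\ref{main}) is at most $M$. Since $\xi_{-n}$ and $\xi_n$ are both in $D$ with
probability at least $1-2\varepsilon$, the first claim follows. For
$Y=S_m/\sqrt m$, the variable $\sqrt m\,\Sigma_j$ is a sum of $m$ shifts of
$S_j$, so the maximum is at most $M\sqrt m$. Thus, for large $n$,
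\[
E|E(Y|\G_n)|\leq CM\sqrt m\,n^{-1/4}+M\sqrt{2\varepsilon}.
\]
We let $n\rightarrow\infty$ and then $\varepsilon\rightarrow0$.

(ii) For $B\in\sigma(\xi_0,\dots,\xi_m)$ take $Y=1_B-P(B)$. Uniformly in $B$ and
in $j\leq\sqrt n$,
\[
\frac{\|\Sigma_j\|^2}{j}\leq2(m+1)+2\sum_{1\leq k\leq p\sqrt n}\alpha_k
=o(\sqrt n).
\]
By (\ref{main}), $\sup_BE|P(B|\G_n)-P(B)|\leq2\varepsilon+o(1)$. $\square$

\bigskip

\textbf{Proof of Theorem \ref{ThExt}}

\bigskip

The idea is that infinitely many finite chains, driven by the same sequence of
transition matrices, reveal through their endpoints the product of these
matrices. We choose matrices that can be recovered from their product.

Let $\Pi$ be the $3\times3$ matrix with all entries $1/3$. We fix an orthonormal
basis of the plane orthogonal to the constants in $\mathbb R^3$. Let $B_0,B_1$
vanish on the constants and act on this plane by
\[
B_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
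B_1=B_0^{\mathsf T}=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\]
It is classical that these two matrices generate a free monoid. Put
$c=\min(1/9,\varepsilon/3)$ and
\[
M(i,j)=\Pi+cB_iB_j^{\mathsf T},\qquad i,j\in\{0,1\}.
\]
The operator norm of $B_iB_j^{\mathsf T}$ is less than $3$. So $M(i,j)$ is doubly
stochastic, $M(i,j)-\Pi$ has norm at most $\varepsilon$, and
$M(i,j)^{\mathsf T}=M(j,i)$. Moreover,
\begin{equation}
M(i_0,i_1)\cdots M(i_{n-1},i_n)=\Pi+c^nB_{i_0}B_{1-i_1}\cdots
B_{i_{n-1}}B_{1-i_n}. \label{word}
\end{equation}
This matrix has determinant $c^{2n}$, so it determines $n$. If $n\geq1$, it also
determines $i_0,\dots,i_n$, by freeness.

Write the points of $S\times\{1,2,3\}^{\mathbb N}$ as $(x,z_1,z_2,\dots)$. Let
$\mathcal B$ consist of the indicators of the sets $\{x\in O\}$, with $O$ in a
countable base of $S$, and of the sets $\{z_i=k\}$. This countable family
separates points. We list it as $g_1,g_2,\dots$ in such a way that every member
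occurs infinitely often and $g_j$ depends only on $(x,z_1,\dots,z_{j-1})$.

We construct $\xi^{(j)}=(\eta,\zeta^1,\dots,\zeta^j)$ by induction, starting from
$\xi^{(0)}=\eta$. Given the whole path $\xi^{(j-1)}$, let $\zeta^j$ be the
inhomogeneous chain on $\{1,2,3\}$ with uniform marginals, whose transition
matrix from time $t-1$ to time $t$ is
$M(g_j(\xi^{(j-1)}_{t-1}),g_j(\xi^{(j-1)}_t))$. The conditional law of
$(\zeta^j_s)_{s\leq t}$ depends only on $(\xi^{(j-1)}_s)_{s\leq t}$. Hence
$\xi^{(j)}$ is a stationary Markov chain, with kernel
\begin{equation}
Q_j\big((y,z),(dy',z')\big)=Q_{j-1}(y,dy')\,M(g_j(y),g_j(y'))(z,z'),
\label{kernel}
\end{equation}
and $\zeta_0^j$ is uniform and independent of $\xi_0^{(j-1)}$. The kernels $Q_j$
are consistent, so $\xi=(\eta,\zeta^1,\zeta^2,\dots)$ is a stationary Markov
chain. Since $M(i,j)^{\mathsf T}=M(j,i)$, reversibility passes from $\xi^{(j-1)}$
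to $\xi^{(j)}$. This proves (ii).

Let $H_j$ be the space of square integrable functions of $(x,z_1,\dots,z_j)$
whose average in $z_j$ is zero. The orthogonal complement in (i) is the
orthogonal sum of the $H_j$, $j\geq1$. On $H_j$ we may replace $M$ by $M-\Pi$ in
(\ref{kernel}). It follows that $Q_j$ maps $H_j$ into itself and, by Jensen's
inequality, that its norm there is at most $\varepsilon$. This proves (i).

Fix $g\in\mathcal B$ and $n\geq0$. Let $W$ be the product (\ref{word}) with
$i_t=g(\xi_t)$, or the identity matrix if $n=0$. For every $j$ with $g_j=g$,
\[
P(\zeta_0^j=z,\ \zeta_n^j=z'\,|\,\xi^{(j-1)})=W(z,z')/3 .
\]
By the strong law for bounded martingale differences, the frequency of $(z,z')$
among the pairs $(\zeta_0^j,\zeta_n^j)$ with $g_j=g$ converges almost surely to
$W(z,z')/3$. In this way $W$ is computed from $(\xi_0,\xi_n)$ by a rule that does
not involve $n$. From $W$ we recover $n$ and $g(\xi_0),\dots,g(\xi_n)$. Since
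$\mathcal B$ is countable and separates points, (iii) follows. $\square$

\bigskip

\textbf{Proof of Proposition \ref{PrSharp}}

\bigskip

Apply Theorem \ref{ThExt}, with $\varepsilon=1/2$, to a sequence $(\eta_k)$ of
independent standard normal variables. Denote the resulting chain by
$(\tilde\xi_k)$ and its kernel by $\tilde Q$. Let $Q=(I+\tilde Q)/2$, and let $f$
be the first coordinate. Then $Q$ is reversible, it has norm at most $3/4$ on
centered functions, and $p=1$. Since $E(X_0X_k)=2^{-|k|}$, we have
$E(S_n^2)\leq3n$.

By Theorem \ref{ThExt}(iii), the measures $\tilde Q^k(x,\cdot)$, $k\geq0$, are
mutually singular for almost every $x$. For such $x$,
\[
\|Q^n(x,\cdot)-Q^{n+1}(x,\cdot)\|_{\TV}=\sum_k|b_n(k)-b_{n+1}(k)|
=\max_kb_n(k)\sim\frac{\kappa}{\sqrt n}.
\]
This is (i).

Next, we realize the chain as $\xi_{-n+t}=\tilde\xi_{N_t}$, $t\geq0$, where $N_t$
counts the heads in the first $t$ tosses of a fair coin independent of
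$\tilde\xi$. By Theorem \ref{ThExt}(iii), the pair $(\xi_{-n},\xi_n)$ generates,
up to null sets, the same sigma field as
$(N_{2n},\tilde\xi_0,\dots,\tilde\xi_{N_{2n}})$. Therefore
\[
E(X_0|\G_n)=\sum_kq_k\eta_k,\qquad
q_k=P(N_n=k\,|\,N_{2n})=\frac{b_n(k)b_n(N_{2n}-k)}{b_{2n}(N_{2n})}.
\]
Given $N_{2n}$, this sum is centered normal with variance $\sum_kq_k^2$. By the
de Moivre--Laplace theorem, when $|N_{2n}-n|/\sqrt n$ stays bounded, $q_k$
differs uniformly by $o(n^{-1/2})$ from the normal density with mean $N_{2n}/2$
and variance $n/8$. Hence $\sqrt n\sum_kq_k^2\rightarrow\kappa$ in probability,
which gives (ii).

For (iii), put $F=S_m/\sqrt m$ and $G=E(F|\G_n)$. Given the coin tosses, $F$ is
centered normal with variance $m^{-1}\sum_{s,t=1}^m1\{N_{n+s}=N_{n+t}\}$. The
events in this sum have probabilities $2^{-|s-t|}$, so the variance is bounded in
$\mathbb L^2$. Thus $EG^4\leq EF^4\leq C$. As above,
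\[
G=\frac1{\sqrt m}\sum_kw_k\eta_k,\qquad
w_k=\sum_{t=1}^mP(N_{n+t}=k\,|\,N_{2n}).
\]
By Chebyshev's inequality, the sum of $Ew_k$ over $|k-n/2|\leq2\sqrt n$ is at
least $3m/4$. Consequently,
\[
E(FG)=EG^2\geq\frac1m\sum_k(Ew_k)^2\geq\frac{9m}{16(4\sqrt n+1)},
\]
which is bounded away from zero. Both claims now follow, from H\"older's
inequality $EG^2\leq(E|G|)^{2/3}(EG^4)^{1/3}$ and from Davydov's inequality
\[
|E(FG)|\leq C\alpha(\sigma(F),\sigma(G))^{1/2}(EF^4\,EG^4)^{1/4}
\]
(see Bradley (2007)). $\square$

\bigskip

\textbf{Proof of Proposition \ref{PrRho}}

\bigskip

It is known that $\rho^*$-mixing is exponentially fast for Markov chains (see
Bradley (2007)). Indeed, let $I,J$ be at distance at least $m+n$. In each gap
between a point of $I$ and a neighboring point of $J$, choose the time at
distance $m$ from $I$. Given the states at these times, $(\xi_i)_{i\in I}$ and
$(\xi_j)_{j\in J}$ are independent, so $\rho^*_{m+n}\leq\rho^*_m\rho^*_n$.

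Choose $a<b$ such that $\nu=\mu_a\wedge\mu_b$ has mass $c>0$. Let
$u=d\nu/d\mu_a$ and $u'=d\nu/d\mu_b$, both with values in $[0,1]$. For
$|g|\leq1$ and $s,t\geq1$, the Markov property gives
\[
E\big(u(\xi_0,\xi_a)g(\xi_{-s},\xi_{a+t})\big)
=E\big(u'(\xi_0,\xi_b)g(\xi_{-s},\xi_{b+t})\big).
\]
The two sides are within $\rho^*_{\min(s,t)}$ of $c\int g\,d\mu_{s+t+a}$ and of
$c\int g\,d\mu_{s+t+b}$, respectively. Hence, for $n\geq2$,
\[
\|\mu_{n+a}-\mu_{n+b}\|_{\TV}\leq\frac2c\,\rho^*_{\lfloor n/2\rfloor}.
\]
So $\mu_n$ converges in total variation, exponentially fast, along each
arithmetic progression of step $b-a$. Every limit equals $\pi\otimes\pi$, because
it agrees with this measure on rectangles. $\square$

\bigskip

\textbf{Proof of Proposition \ref{PrCLT}}

\bigskip

The states are the pairs $(y,e)\in\mathbb R^{\mathbb Z}\times\{0,1\}$. From
$(y,e)$ the chain moves to $(y,0)$ or to $(\theta y,1)$, each with probability
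$1/2$. The product of the law of $(Y_k)$ and the uniform law on $\{0,1\}$ is
invariant. A bounded solution of $Qg=g$ does not depend on $e$ and is
$\theta$-invariant, so the chain is ergodic. Since $Q^2\geq Q/2$, it is
nonsingular with $p=1$, and $\mathcal T_d$ is trivial.

Let $f(y,e)=ey_0$. Then $S_n=Y_1+\dots+Y_{N_n}$, where $N_n$ is binomial with
parameters $n$ and $1/2$ and is independent of $(Y_k)$. Conditioning on $N_n$ we
obtain (\ref{var}), and also
\[
\|S_n-(Y_1+\dots+Y_{\lfloor n/2\rfloor})\|^2
\leq CE|N_n-\lfloor n/2\rfloor|=O(\sqrt n).
\]

For the last statement we take the sequence of Bradley (2010). It is stationary
and ergodic, it takes the values $\pm1$ with equal probabilities, any five of its
terms are independent, and $(Y_1+\dots+Y_n)/\sqrt n$ does not converge to
$N(0,1)$. Then $E(S_n^2)=n/2$ and $E(S_n^4)\leq3n^2$, and $|f|\leq1$ after a
change on a null set. If $S_n/\sqrt n\Rightarrow N(0,c^2)$, uniform integrability
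forces $c^2=1/2$. The last display then gives
$(Y_1+\dots+Y_n)/\sqrt n\Rightarrow N(0,1)$, a contradiction. $\square$

\begin{thebibliography}{99}

\bibitem{Be} Berbee, H. (1986). Periodicity and absolute regularity. Israel J.
Math. 55 289--304.

\bibitem{B86} Bradley, R.C. (1986). A bilaterally deterministic $\rho$-mixing
stationary random sequence. Trans. Amer. Math. Soc. 294 233--241.

\bibitem{B07} Bradley, R.C. (2007). Introduction to strong mixing conditions,
Vols. 1--3. Kendrick Press, Heber City, UT.

\bibitem{B10} Bradley, R.C. (2010). A strictly stationary, ``causal,''
5-tuplewise independent counterexample to the central limit theorem. ALEA 7
377--450.

\bibitem{B15} Bradley, R.C. (2015). On mixing properties of reversible Markov
chains. New Zealand J. Math. 45 71--87.

\bibitem{Ch} Chen, X. (1999). Limit theorems for functionals of ergodic Markov
chains with general state space. Mem. Amer. Math. Soc. 139.

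\bibitem{De} Derriennic, Y. (1976). Lois ``z\'ero ou deux'' pour les processus de
Markov. Applications aux marches al\'eatoires. Ann. Inst. H. Poincar\'e B 12
111--129.

\bibitem{FW} Foguel, S.R. and Weiss, B. (1973). On convex power series of a
conservative Markov operator. Proc. Amer. Math. Soc. 38 325--330.

\bibitem{KV} Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for
additive functionals of reversible Markov processes and applications to simple
exclusions. Comm. Math. Phys. 104 1--19.

\bibitem{Kr} Krengel, U. (1985). Ergodic theorems. De Gruyter, Berlin.

\bibitem{Mi} Mineka, J. (1973). A criterion for tail events for sums of
independent random variables. Z. Wahrsch. Verw. Gebiete 25 163--170.

\bibitem{OS} Ornstein, D. and Sucheston, L. (1970). An operator theorem on $L_1$
convergence to zero with applications to Markov kernels. Ann. Math. Statist. 41
1631--1639.

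\bibitem{OW} Ornstein, D.S. and Weiss, B. (1975). Every transformation is
bilaterally deterministic. Israel J. Math. 21 154--158.

\bibitem{P20} Peligrad, M. (2020). A new CLT for additive functionals of Markov
chains. Stochastic Process. Appl. 130 5695--5709.

\bibitem{P22} Peligrad, M. (2022). On the CLT for stationary Markov chains with
trivial tail sigma field. arXiv:2208.14532.

\end{thebibliography}

\end{document}
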